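# Theory of Batch Distribution Drift in Reactive Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study batch distribution drift when the distribution of each time segment may depend arbitrarily on the samples of earlier segments. The weighted generalization bounds of Awasthi, Cortes, and Mohri (2023) require independent segments, and we show that they can fail otherwise, even at zero labeled discrepancy. We give new bounds that remove this requirement. They apply to general hypothesis sets, hold uniformly over the weights, and contain the earlier bounds as special cases. For VC classes, we determine the worst-case generalization gap up to universal constants, for all segment weights, all unlabeled discrepancies to the target, and all segment sizes at least the dimension. With VC dimension $d$, segments of size $n$, and small discrepancies, dependence costs an additive $\Theta(d/n)$, the square of the single-segment rate. No algorithm avoids this cost unless the number of segments is exponential in $d$.

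## 1 Introduction

Learning bounds for drifting distributions commonly assume that the sequence of distributions is fixed before any data is drawn. Many drifting tasks violate this assumption. Spammers respond to the filter trained last month, fraud moves away from the patterns already detected, and recommendations shape later demand. We call such drift *reactive*.

For independent samples, Mohri and Muñoz Medina (2012) analyzed drift through the *discrepancy*. Awasthi, Cortes, and Mohri (2023), henceforth ACM, treated the batch scenario. Their Theorem 1 bounds the target loss by a weighted empirical loss, a discrepancy, and a weighted Rademacher complexity. Their main result, Theorem 2, makes this bound uniform over the weights.

Existing tools for dependent data do not give the right rate for reactive batches. The weight-uniform bounds of Brock and Nagler (2026) rely on mixing, and a reactive process need not mix. Kuznetsov and Mohri (2018) allow arbitrary dependence but use sequential complexities, which the VC dimension does not control. Bounding each segment separately gives $\sqrt{d/n}$, which shows no benefit from past segments.

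We show that classical complexities suffice once a second discrepancy is taken into account. In binary classification, it is the usual unlabeled discrepancy. Suppose that segment $t$ has $m_t\ge d$ equally weighted points, total weight $\bar q_t$, and unlabeled discrepancy at most $\epsilon_t$ to the target. Apart from the labeled discrepancy term, the worst-case generalization gap is then of order

$$
\|q\|_2\sqrt d+\sum_{t=1}^T\bar q_t\,\psi\Big(\epsilon_t,\frac d{m_t}\Big),
$$

where, for $\epsilon,u\in(0,1]$,

$$
\psi(\epsilon,u)=\sqrt{u\epsilon L}+\frac{uL}{\log(e+uL/\epsilon)},\qquad L=\log\frac e\epsilon .
$$

The first term is the rate for independent segments. The sum is the cost of reactivity, with every logarithm necessary.

Section 2 defines the scenario. Section 3 gives the general bounds and the sharp rate. Section 4 derives consequences for algorithms. Appendix A discusses related work and the sources of our techniques, and Appendices B–D contain the proofs.

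## 2 Learning Scenario

Let $H$ be a set of functions from $X$ to $Y$, taken countable to avoid measurability issues. The loss $\ell$ takes values in $[0,1]$. For $z=(x,y)$, write $\ell_h(z)=\ell(h(x),y)$ and $\mathcal L(P,h)=\mathbb E_P[\ell_h]$. The letters $C,c$ denote positive universal constants that may change between occurrences.

The sample $z_1,\dots,z_m$ consists of segments $S_1,\dots,S_{T+1}$ of fixed sizes $m_1,\dots,m_{T+1}$. Point $i$ belongs to segment $t(i)$. Segment $t$ has distribution $D_t$, and $D_{T+1}$ is the target.

The segments are grouped into $K$ fixed consecutive *rounds*, with index sets $I_1,\dots,I_K$ partitioning $[m]$. We assume that there is a filtration $(\mathcal F_k)$ such that:

- the distributions of round $k$ are $\mathcal F_{k-1}$-measurable;
- given $\mathcal F_{k-1}$, the points of round $k$ are independent, with $z_i\sim D_{t(i)}$;
- the points of round $k$ are $\mathcal F_k$-measurable.

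The scenario of ACM is the case $K=1$ with deterministic distributions. The weakest assumption is that each segment is its own round, and we then speak of a *reactive process*. The target itself may depend on all earlier segments.

The labeled discrepancy is $\mathrm{dis}(P,P')=\sup_h[\mathcal L(P,h)-\mathcal L(P',h)]$, also for finite measures. We write $\mathrm{Dis}$ for its version with absolute values. We also use

$$
\mathrm{Dis}_2(P,P')=\sup_{h,h'\in H}\big|\mathbb E_P(\ell_h-\ell_{h'})^2-\mathbb E_{P'}(\ell_h-\ell_{h'})^2\big|.
$$

For binary labels and the zero-one loss, $(\ell_h-\ell_{h'})^2=1_{h\ne h'}$. Thus $\mathrm{Dis}_2$ is then the unlabeled discrepancy of Mansour et al. (2009). It can be small even for distributions with disjoint supports.

For $q\in[0,1]^m$, let $\bar q_t$ be the total weight of segment $t$, and define

$$
\Phi(q)=\sup_{h\in H}\sum_{i=1}^m q_i\big[\mathcal L(D_{t(i)},h)-\ell_h(z_i)\big].
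$$

By definition, for all $h$ and $q$,

$$
\mathcal L(D_{T+1},h)\le\sum_{i=1}^m q_i\ell_h(z_i)+\mathrm{dis}\Big(D_{T+1},\sum_{t=1}^{T+1}\bar q_tD_t\Big)+\Phi(q).\tag{1}
$$

The weighted Rademacher complexity of $G\subseteq H$ is

$$
\mathfrak R_q(G)=\mathbb E\sup_{g\in G}\sum_{i=1}^m\sigma_iq_i\ell_g(\tilde z_i).
$$

Here the realized distributions are held fixed, the points $\tilde z_i\sim D_{t(i)}$ are fresh and independent, and the $\sigma_i$ are independent uniform signs. This is the classical complexity used by ACM.

## 3 Generalization Bounds for Reactive Drifting Scenarios

Our first bound has three free parameters:

- *forecasts* $P_1,\dots,P_{T+1}$, which are distributions on $X\times Y$;
- a map $\pi$ from $H$ onto a finite set $G\subseteq H$;
- a number $0<\beta\le1/(12\|q\|_\infty)$.

The forecasts and $\pi$ may depend on $\mathcal F_{k_0-1}$, where $k_0$ is the first round with nonzero weight. The learner need not know them. Define

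$$
\begin{aligned}
\mathfrak C(q)={}&e^{8\beta\|q\|_\infty}\,\mathfrak R_q(G)
+2\sum_{k=1}^K\mathbb E\sup_{h\in H}\sum_{i\in I_k}\sigma_iq_i(\ell_h-\ell_{\pi h})(\tilde z_i)\\
&+\beta\sum_{i=1}^mq_i^2\,\mathrm{Dis}_2(D_{t(i)},P_{t(i)})+\frac{2\log|G|}{\beta}.
\end{aligned}
$$

The first term is at most $2\mathfrak R_q(H)$. The second is a sum of local Rademacher complexities, since it involves only the residuals $\ell_h-\ell_{\pi h}$.

**Theorem 1.** *Fix a nonzero $q\in[0,1]^m$ and parameters as above. For any $\delta\in(0,1)$, with probability at least $1-\delta$, every $h\in H$ satisfies*

$$
\mathcal L(D_{T+1},h)\le\sum_{i=1}^m q_i\ell_h(z_i)+\mathrm{dis}\Big(D_{T+1},\sum_{t=1}^{T+1}\bar q_tD_t\Big)+\mathfrak C(q)+\|q\|_2\sqrt{\frac{\log(1/\delta)}2}.
$$

The next result allows the weights to be chosen after seeing the data.

**Theorem 2.** *Fix countably many nonzero reference weights $p^j\in[0,1]^m$, each with its own parameters, and numbers $\omega_j>0$ with $\sum_j\omega_j\le1$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, every $h\in H$, every $q\in[0,1]^m$, and every finitely supported $\lambda\ge0$ satisfy*

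$$
\begin{aligned}
\mathcal L(D_{T+1},h)\le{}&\sum_{i=1}^m q_i\ell_h(z_i)+\mathrm{dis}\Big(D_{T+1},\sum_{t=1}^{T+1}\bar q_tD_t\Big)+\Big\|q-\sum_j\lambda_jp^j\Big\|_1\\
&+\sum_j\lambda_j\Big[\mathfrak C(p^j)+\|p^j\|_2\sqrt{\tfrac12\log\tfrac1{\omega_j\delta}}\Big].
\end{aligned}
$$

We call the following the *VC setting*: $Y=\{0,1\}$, the loss is the zero-one loss, $H$ has VC dimension at most $d\ge1$, every $m_t\ge d$, and $q$ is a distribution that is constant on each segment.

**Corollary 1.** *Consider a reactive process in the VC setting. Let $s$ be the first segment with $\bar q_s>0$, and let $m_{\max}=\max_tm_t$. The parameters can be chosen so that*

$$
\mathfrak C(q)\le2\mathfrak R_q(H)+C\sum_{t=1}^{T+1}\bar q_t\Big[\mathrm{Dis}_2(D_t,D_s)+\frac d{m_t}\log\frac{em_{\max}}d\Big].
$$

The corollary keeps the leading constants of ACM. The next theorem gives up those constants and obtains the exact order, in terms of discrepancies to the target.

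**Theorem 3.** *In the VC setting, fix $q$ and $\epsilon_1,\dots,\epsilon_T\in(0,1]$.*

*(a) Suppose that a reactive process satisfies $\mathrm{Dis}_2(D_t,D_{T+1})\le\epsilon_t$ almost surely for all $t\le T$. Then, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\Phi(q)\le C\Big[\|q\|_2\sqrt{d+\log(1/\delta)}+\sum_{t=1}^T\bar q_t\,\psi\Big(\epsilon_t,\frac d{m_t}\Big)\Big].
$$

*(b) There are a finite class of VC dimension at most $d$ and a process satisfying the assumption of (a), with all labeled discrepancies equal to zero, for which*

$$
\mathbb E\sup_{h\in H}\Big[\mathcal L(D_{T+1},h)-\sum_{i=1}^mq_i\ell_h(z_i)\Big]\ge c\Big[\|q\|_2\sqrt d+\sum_{t=1}^T\bar q_t\,\psi\Big(\epsilon_t,\frac d{m_t}\Big)\Big].
$$

**Analysis of the bounds.** First consider the scenario of ACM. Take $K=1$, $P_t=D_t$, and $|G|=1$. Then $\mathfrak C(q)=2\mathfrak R_q(H)$, and Theorem 1 is exactly their bound for fixed weights.

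Now use a single reference $p^0$ with $\lambda=\omega=1$. Centering the losses at $1/2$ gives $2\mathfrak R_{p^0}(H)\le2\mathfrak R_q(H)+\|q-p^0\|_1$. The terms following the discrepancy in Theorem 2 are therefore at most

$$
2\mathfrak R_q(H)+2\|q-p^0\|_1+\big(\|q\|_2+\|q-p^0\|_2\big)\sqrt{\tfrac12\log\tfrac1\delta}.
$$

This implies their Theorem 2, whose terms $\mathrm{dis}(q,p^0)+5\|q-p^0\|_1$ total at least $4\|q-p^0\|_1$.

Several references can remove the $\ell_1$ term altogether. If $p^j$ is uniform on the last $j$ segments, every segment-constant $q$ that is nondecreasing in time is a nonnegative combination of the $p^j$.

For reactive drift, the cost of a segment, with $u=d/m_t$, has the following regimes.

| Unlabeled discrepancy | Order of $\psi(\epsilon,u)$ |
|---|---|
| $\epsilon\le u^2$ | $u$ |
| $\epsilon=u$ | $u\log(e/u)\,/\log(e+\log(e/u))$ |
| $\epsilon\ge u\log(e/u)$ | $\sqrt{u\epsilon\log(e/\epsilon)}$ |
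| $\epsilon=1$ | $\sqrt u$ |

With uniform weights, segments of size $n$, and zero labeled discrepancy, the independent-segment bound tends to zero as $T$ grows. By Theorem 3(b), the reactive gap can stay of order $\sqrt{d/n}$. The labeled discrepancy alone therefore cannot certify any benefit from pooling. Small unlabeled discrepancies reduce the gap to $\sqrt{d/m}+d/n$, and no further.

## 4 Consequences for Drifting Algorithms

### 4.1 Weighted Empirical Risk Minimization

Flipping all labels replaces $\ell$ by $1-\ell$ and leaves $\mathrm{Dis}_2$ unchanged. Theorem 3(a) therefore bounds deviations in both directions. Under its assumptions, a minimizer $\hat h$ of the $q$-weighted empirical loss satisfies, with probability at least $1-\delta$,

$$
\begin{aligned}
\mathcal L(D_{T+1},\hat h)-\inf_{h\in H}\mathcal L(D_{T+1},h)\le{}&2\sum_{t=1}^T\bar q_t\,\mathrm{Dis}(D_{T+1},D_t)\\
&+C\Big[\|q\|_2\sqrt{d+\log(1/\delta)}+\sum_{t=1}^T\bar q_t\,\psi\Big(\epsilon_t,\frac d{m_t}\Big)\Big].
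\end{aligned}\tag{2}
$$

The new term is linear in $q$. It can be included in the DRIFT objective of ACM by adding a multiple of $\psi(\epsilon_t,d/m_t)$ to the discrepancy of segment $t$. The form of the optimization problem is unchanged.

### 4.2 A Lower Bound for All Algorithms

The $d/n$ term also limits algorithms that do not rely on uniform convergence.

**Theorem 4.** *Let $n\ge d\ge2$, $T\ge0$, and $\gamma>0$. There is a finite class of VC dimension at most $d$ with the following property. For every algorithm, possibly randomized or improper, some reactive process with segments of size $n$ has all labeled and unlabeled discrepancies at most $\gamma$, and the algorithm's expected excess target error is at least*

$$
\frac d{11n}\,(2T+2)^{-1/d}.
$$

Suppose that $T<2^d$ and that all discrepancies are at most $(d/n)^2$. Combine (2), Theorem 4, and the classical i.i.d. lower bound $c\sqrt{d/m}$ (Anthony and Bartlett, 1999). The minimax expected excess error, for the worst class of dimension $d$, is then

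$$
\Theta\Big(\sqrt{\frac dm}+\frac dn\Big),
$$

and uniform weights attain it. The second term dominates once $T\ge n/d$.

## 5 Conclusion

We extended the weighted learning bounds for batch drift to environments that react to past samples, and determined the resulting generalization gap for VC classes. Our matching lower bound concerns weights that are constant on segments. The best excess error of an arbitrary algorithm is determined here only for small discrepancies and $T<2^d$. The other regimes remain open.

## A Related Work

### A.1 Online Setting

Wu et al. (2023) and Aberlé et al. (2026) study online learning against environments with a limited number of distributions or epochs. Haghtalab et al. (2021) recover VC-type regret against adaptive adversaries whose densities are bounded with respect to a base measure. Blanchard and Kpotufe (2025) characterize learnability under general distributional constraints. These results concern online prediction. Ours concern weighted batch generalization as a function of the discrepancies, and need no density bound.

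### A.2 Proof Techniques

Lemma 1 combines Chatterjee's (2005) softmax proof of the Sudakov–Fernique inequality, Lindeberg replacement (Chatterjee, 2006), and the third-derivative estimate of Bach (2010). The potential used for Theorem 1 resembles the random playouts of Rakhlin et al. (2012). The step from Theorem 1 to Theorem 2 is elementary, and a union bound over windows appears in Mazzetto and Upfal (2023).

Without the denominator in $\psi$, Lemma 2 is a standard local bound (Giné and Koltchinskii, 2006). The unbalanced ghost sample in its proof follows Komlós et al. (1992), and Wu et al. (2022) give a related estimate for very fine covers. Paths in a tree are a standard class of VC dimension one. For the inequalities of Azuma–Hoeffding, McDiarmid, and Dudley, see Boucheron et al. (2013).

## B Main Theorems

We use McDiarmid's inequality in exponential form: a function $U$ of independent variables with bounded differences $c_i$ satisfies $\mathbb Ee^{s(U-\mathbb EU)}\le e^{s^2\sum_ic_i^2/8}$.

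Suppose that, given $\mathcal F_{k-1}$, the variable $U_k$ is a function of $(z_i)_{i\in I_k}$ with bounded differences $c_i$, for a fixed vector $(c_i)$. Successive conditioning and Chernoff's bound give, with probability at least $1-\delta$,

$$
\sum_k\big(U_k-\mathbb E[U_k\mid\mathcal F_{k-1}]\big)\le\sqrt{\tfrac12\log(1/\delta)\textstyle\sum_ic_i^2}.\tag{3}
$$

For $x\in\mathbb R^G$, let $F(x)=\beta^{-1}\log\sum_ge^{\beta x_g}$ and $\mathrm{osc}(x)=\max_gx_g-\min_gx_g$. The function $F$ is coordinatewise nondecreasing. For $a\in\mathbb R$ and $\kappa\ge1$, it satisfies

$$
F(x+a\mathbf 1)=F(x)+a,\qquad F(\kappa x)\le\kappa F(x),\qquad 0\le F(x)-\max_gx_g\le\frac{\log|G|}\beta .
$$

**Lemma 1.** *Let $\xi,\eta$ be centered random vectors in $\mathbb R^G$ with oscillation at most $b$, where $\beta b\le1/6$. Suppose that, for some $\gamma\ge0$ and all $g,g'$,*

$$
\mathbb E(\xi_g-\xi_{g'})^2\le\mathbb E(\eta_g-\eta_{g'})^2+\gamma .
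$$

*Then, with $\kappa=e^{2\beta b}$, every $x$ satisfies $\mathbb EF(x+\xi)\le\mathbb EF(x+\kappa\eta)+\beta\gamma/3$.*

*Proof.* Fix $v\in\mathbb R^G$. Let $\varphi(s)=F(x+sv)$, and let $\mu_s$ be the distribution on $G$ proportional to $e^{\beta(x_g+sv_g)}$. Then

$$
\varphi''(s)=\beta\,\mathrm{Var}_{\mu_s}(v),\qquad \varphi'''(s)=\beta^2\,\mathbb E_{\mu_s}(v-\mathbb E_{\mu_s}v)^3.
$$

Hence $|\varphi'''|\le\beta\,\mathrm{osc}(v)\,\varphi''$. On $[0,1]$, the function $\varphi''$ therefore stays within a factor $e^{\beta\,\mathrm{osc}(v)}$ of $\varphi''(0)$. Put

$$
A(v)=\frac{\varphi''(0)}2=\frac\beta4\sum_{g,g'}\mu_0(g)\mu_0(g')(v_g-v_{g'})^2 .
$$

Taylor's formula gives

$$
e^{-\beta\,\mathrm{osc}(v)}A(v)\le F(x+v)-F(x)-\langle\mu_0,v\rangle\le e^{\beta\,\mathrm{osc}(v)}A(v).
$$

The linear term has mean zero for $v=\xi$ and for $v=\kappa\eta$. Thus

$$
\mathbb EF(x+\xi)-F(x)\le e^{\beta b}\Big(\mathbb EA(\eta)+\frac{\beta\gamma}4\Big),
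\qquad
\mathbb EF(x+\kappa\eta)-F(x)\ge\kappa^2e^{-\kappa\beta b}\,\mathbb EA(\eta).
$$

Since $\kappa\le e^{1/3}<2$, we have $\kappa^2e^{-\kappa\beta b}=e^{(4-\kappa)\beta b}\ge e^{\beta b}$. Finally, $e^{1/6}/4\le1/3$. ∎

*Proof of Theorem 1.* Conditioning on $\mathcal F_{k_0-1}$ and discarding the earlier rounds, we may treat the forecasts and $\pi$ as fixed. Set

$$
b=2\|q\|_\infty,\qquad \kappa=e^{2\beta b},\qquad \gamma_i=q_i^2\,\mathrm{Dis}_2(D_{t(i)},P_{t(i)}).
$$

Let $\eta_i=(\sigma_iq_i\ell_g(z_i'))_{g\in G}$, where the signs and the points $z_i'\sim P_{t(i)}$ are independent of each other and of the process. Define

$$
Y_k(g)=\sup_{h:\pi h=g}\sum_{i\in I_k}q_i\big[\mathcal L(D_{t(i)},h)-\ell_h(z_i)\big],\qquad M_k=Y_1+\dots+Y_k,
$$

$$
V_k(x)=\mathbb EF\Big(x+\kappa\sum_{l>k}\sum_{i\in I_l}\eta_i\Big),\qquad U_k=V_k(M_k).
$$

Then $\Phi(q)\le\max_gM_K(g)\le U_K$. We bound the fluctuations of $(U_k)$, its conditional increments, and its initial value.

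*Fluctuations.* Changing $z_i$, for $i\in I_k$, changes each coordinate of $Y_k$ by at most $q_i$. The function $V_k$ is 1-Lipschitz for the supremum norm. Thus (3) applies with $c_i=q_i$.

*Conditional increments.* Let $r_h=\ell_h-\ell_{\pi h}$, and define

$$
\xi_i=\big(q_i[\mathcal L(D_{t(i)},g)-\ell_g(z_i)]\big)_{g\in G},\qquad
Z_k=\sup_h\sum_{i\in I_k}q_i\big[\mathbb E_{D_{t(i)}}r_h-r_h(z_i)\big].
$$

Coordinatewise, $Y_k\le\sum_{i\in I_k}\xi_i+Z_k\mathbf 1$. Therefore

$$
U_k\le V_k\Big(M_{k-1}+\sum_{i\in I_k}\xi_i\Big)+Z_k .
$$

Given $\mathcal F_{k-1}$, the vectors $\xi_i$, $i\in I_k$, are independent and centered. Both $\xi_i$ and $\eta_i$ have oscillation at most $b$. Moreover,

$$
\mathbb E\big[(\xi_i(g)-\xi_i(g'))^2\mid\mathcal F_{k-1}\big]\le q_i^2\,\mathbb E_{D_{t(i)}}(\ell_g-\ell_{g'})^2\le\mathbb E(\eta_i(g)-\eta_i(g'))^2+\gamma_i .
$$

Replace the $\xi_i$ by $\kappa\eta_i$ one at a time, applying Lemma 1 conditionally on all the other vectors. This gives

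$$
\mathbb E[U_k\mid\mathcal F_{k-1}]\le U_{k-1}+\frac\beta3\sum_{i\in I_k}\gamma_i+\mathbb E[Z_k\mid\mathcal F_{k-1}].
$$

By symmetrization within each round, $\sum_k\mathbb E[Z_k\mid\mathcal F_{k-1}]$ is at most the second term of $\mathfrak C(q)$.

*Initial value.* Fix any realization of the distributions, and let $\tilde\eta_i=(\tilde\sigma_iq_i\ell_g(\tilde z_i))_{g\in G}$, with fresh signs $\tilde\sigma_i$. Since $\mathrm{Dis}_2$ is symmetric, Lemma 1 also lets us replace each $\eta_i$ by $\kappa\tilde\eta_i$. Hence

$$
U_0\le\kappa\,\mathbb EF\Big(\sum_i\eta_i\Big)\le\kappa\Big[\kappa\,\mathfrak R_q(G)+\frac{\log|G|}\beta+\frac\beta3\sum_i\gamma_i\Big].
$$

Add the three bounds, using $\kappa<2$ and $\kappa^2=e^{8\beta\|q\|_\infty}$. With probability at least $1-\delta$,

$$
\Phi(q)\le\mathfrak C(q)+\|q\|_2\sqrt{\log(1/\delta)/2}.\tag{4}
$$

Inequality (1) finishes the proof. ∎

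*Proof of Theorem 2.* By a union bound, (4) holds for every $p^j$ with $\omega_j\delta$ in place of $\delta$. The function $\Phi$ is a supremum of linear forms with coefficients in $[-1,1]$. Therefore

$$
\Phi(q)\le\sum_j\lambda_j\Phi(p^j)+\Big\|q-\sum_j\lambda_jp^j\Big\|_1 .
$$

Substitute this in (1). ∎

## C Sharp Rate for VC Classes

### C.1 Local Complexity

Haussler (1995) showed that, under any distribution, a subset of $H$ with pairwise disagreement probabilities above $\alpha\in(0,1]$ has at most $e(d+1)(2e/\alpha)^d$ elements. Selecting greedily along an enumeration of $H$ thus gives an $\alpha$-net of log-size at most $Cd\log(e/\alpha)$. This net depends measurably on the distribution.

We need two properties of $\psi$. First, $L\le1/\epsilon$ and $u\le1$ give $e+uL/\epsilon\le(e/\epsilon)^2$, so

$$
\psi(\epsilon,u)\ge\frac{uL}{\log(e+uL/\epsilon)}\ge\frac u2.\tag{5}
$$

Second,

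$$
\psi(a,u)\le C\psi(\epsilon,u)\quad\text{for }a=\min\{1,6\max(\epsilon,u^2)\}.\tag{6}
$$

Indeed, if $\epsilon\ge u^2$, then $\epsilon\le a\le6\epsilon$, and each factor in $\psi$ changes by a bounded ratio. Otherwise $a\le6u^2$. In that case $a\log(e/a)\le C\sqrt a\le Cu$ and $u/a\ge(6a)^{-1/2}$. Both terms of $\psi(a,u)$ are then at most $Cu$, and (5) applies.

**Lemma 2.** *Let $n\ge d$ and $a\in(0,1]$. Suppose that $\pi\colon H\to H$ satisfies $D(h\ne\pi h)\le a$ for all $h$. For an i.i.d. sample from $D$,*

$$
\mathbb E\sup_h\sum_{i=1}^n\sigma_i(\ell_h-\ell_{\pi h})(z_i)\le Cn\,\psi(a,d/n).
$$

*Proof.* Put $L=\log(e/a)$ and $y=dL/(na)$. Let $Z$ be the largest number of sample points in a set $\{h\ne\pi h\}$. We first show that

$$
\mathbb EZ\le Cr_0,\qquad r_0=na+\frac{dL}{\log(e+y)}.\tag{7}
$$

Fix an integer $r\ge\max(2na,d)$, and draw $\lfloor r/(2a)\rfloor$ ghost points from $D$. The total number $N$ of points satisfies $r/(2a)\le N\le r/a$. If $Z\ge r$, then by Markov's inequality a set attaining $Z$ contains at most $r$ ghost points with conditional probability at least $1/2$.

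Condition on the $N$ points and permute them uniformly. By Sauer's lemma, the sets have at most $(eN/d)^{2d}$ traces on these points. In each trace, mark $2r$ points, or all its points if it has fewer. If a trace contains at least $r$ sample points and at most $r$ ghost points, then at least $r$ of its marked points are sample points. This has probability at most $4^r(n/N)^r$. Hence

$$
\mathbb P(Z\ge r)\le2\Big(\frac{er}{ad}\Big)^{2d}\Big(\frac{8na}r\Big)^r\le2\exp\Big(2dL+2r-r\log\frac r{8na}\Big).
$$

We have $r_0/(na)=1+y/\log(e+y)\ge c\sqrt{e+y}$, and $r_0\ge d/2$ by (5). For $r\ge Cr_0$ with $C$ large enough, it follows that $r\ge\max(2na,d)$ and

$$
\log\frac r{8na}\ge3+\frac12\log(e+y),\qquad\frac r2\log(e+y)\ge2dL .
$$

Then $\mathbb P(Z\ge r)\le2e^{-r}$, which proves (7).

If $na\le dL$, the lemma follows because the supremum is at most $Z$ and $na\le\sqrt{nadL}$.

If $na>dL$, then $\mathbb EZ\le Cna$. Given the sample, the residual vectors have Euclidean norm at most $\sqrt Z$. By Haussler's bound, their log-covering number at radius $\tau\le\sqrt n$ is at most $Cd\log(en/\tau^2)$. Dudley's inequality bounds the conditional expectation by

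$$
C\int_0^{\sqrt Z}\sqrt{d\log(en/\tau^2)}\,d\tau\le C\sqrt{dZ\log(en/Z)}\le C\sqrt{d(ZL+na)}.
$$

The last step uses $Z\log(na/Z)\le na$. By Jensen's inequality, the expectation is at most $C\sqrt{nadL}$. ∎

*Proof of Corollary 1.* Let each segment be a round. Take $P_t=D_s$ and $\beta=1/(12\|q\|_\infty)$. Let $\pi$ map each hypothesis to a nearest point of an $\alpha$-net for $D_s$, with $\alpha=d/m_{\max}$. Write $e_t=\mathrm{Dis}_2(D_t,D_s)$ and $u_t=d/m_t$.

The third term of $\mathfrak C(q)$ is at most $\sum_t\bar q_te_t$. The fourth is at most $C\|q\|_\infty d\log(e/\alpha)$, and $\|q\|_\infty\le\sum_t\bar q_t/m_t$. For the second, apply Lemma 2 to segment $t$ with $a=\min(1,u_t+e_t)$, and use $\psi(a,u_t)\le a+2u_t\log(e/\alpha)$. ∎

### C.2 Upper Bound

A net for the target cannot be used on earlier segments, because the target depends on their samples. Instead, at each scale we build the net from the first segment that is close to the target at that scale.

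*Proof of Theorem 3(a).* Put $u_t=d/m_t$, $\epsilon_{T+1}=1$, and $x=\log(3/\delta)$. Let $j_t$ be the largest integer $j\ge0$ with $2^{-j}\ge\max(\epsilon_t,u_t^2)$, and let $J_j=\{t:j_t\ge j\}$. We ignore the levels $j$ for which $J_j$ is empty.

For $j\ge1$, let $s_j=\min J_j$. Let $\pi_j$ map each hypothesis to a nearest point of a $2^{-j}$-net for $D_{s_j}$, of log-size at most $Cdj$. Let $\pi_0$ be a fixed constant map.

For $t\in J_j$, the maps $\pi_0,\dots,\pi_j$ are $\mathcal F_{t-1}$-measurable. The triangle inequality for $\mathrm{Dis}_2$ gives, almost surely and for all $h$,

$$
D_t(h\ne\pi_jh)\le2^{-j}+\epsilon_t+\epsilon_{s_j}\le3\cdot2^{-j}.\tag{8}
$$

The final bound also holds trivially for $j=0$.

Let $j^*$ be the least integer $j\ge0$ with $2^{j/2}\ge x/d$. On segment $t$, write

$$
\ell_h=\ell_{\pi_{\min(j_t,j^*)}h}+\sum_{j^*<j\le j_t}\big(\ell_{\pi_jh}-\ell_{\pi_{j-1}h}\big)+\big(\ell_h-\ell_{\pi_{j_t}h}\big).
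$$

We bound the contribution of each part to $\Phi(q)$, with failure probability at most $e^{-x}$ each.

*Coarse part.* List the elements of each net, with repetitions if necessary to make the length deterministic. The coarse part is determined by the positions of $\pi_1h,\dots,\pi_{j^*}h$ in these lists. There are at most $e^{Cd(j^*)^2}\le e^{C(d+x)}$ tuples of positions.

Each fixed tuple gives a martingale with increments bounded by $q_i$, since the function used on segment $t$ is $\mathcal F_{t-1}$-measurable. The Azuma–Hoeffding inequality and a union bound give $C\|q\|_2\sqrt{d+x}$.

*Links.* Fix $j>j^*$ and condition on $\mathcal F_{s_j-1}$. This fixes the at most $e^{Cdj}$ pairs $(\pi_jh,\pi_{j-1}h)$. Each pair gives a martingale over the points of the segments in $J_j$. By (8), its total conditional variance is at most $9\cdot2^{-j}\|q\|_2^2$. Since $q$ is constant on segments and $u_t^2\le2^{-j}$ for $t\in J_j$, its increments are bounded by

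$$
2q_i\le\frac{2\|q\|_2}{\sqrt{m_{t(i)}}}\le\frac{2\cdot2^{-j/4}\|q\|_2}{\sqrt d}.
$$

By Freedman's (1975) inequality, a martingale with increments bounded by $b$ and total conditional variance at most $v$ exceeds $C(\sqrt{vy}+by)$ with probability at most $e^{-y}$. Take $y=C(dj+x)$, so that level $j$ fails with probability at most $2^{-j}e^{-x}$. The links then total at most

$$
C\|q\|_2\sum_{j>j^*}\Big[\sqrt{2^{-j}(dj+x)}+\frac{2^{-j/4}(dj+x)}{\sqrt d}\Big]\le C\|q\|_2\sqrt{d+x},
$$

where we used $2^{-j^*/4}\le\sqrt{d/x}$.

*Residuals.* Take the supremum over $h$ separately on each segment. By (8) and the definition of $j_t$, the disagreement probability of $h$ and $\pi_{j_t}h$ under $D_t$ is at most $\min\{1,6\max(\epsilon_t,u_t^2)\}$.

Symmetrization, Lemma 2, and (6) bound the conditional mean of the supremum by $C\bar q_t\psi(\epsilon_t,u_t)$. Inequality (3), with $c_i=2q_i$, adds at most $\|q\|_2\sqrt{2x}$ to the sum of these means.

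Finally, the term of the target segment satisfies $\bar q_{T+1}\psi(1,u_{T+1})\le2\bar q_{T+1}\sqrt{u_{T+1}}\le2\|q\|_2\sqrt d$. ∎

### C.3 Lower Bound

**Lemma 3.** *Let $n\ge d$, $\epsilon\in(0,1]$, and $b=\lceil2/\epsilon\rceil$. Place $n$ independent points uniformly in $db$ cells, each with an independent uniform sign. Let $W_1,\dots,W_b$ be the sums of the signs in $b$ fixed cells. Then*

$$
\frac dn\,\mathbb E\max_{j\le b}W_j\ge c\,\psi(\epsilon,d/n).
$$

*Proof.* Put $\nu=n/(2db)$ and $\Lambda=\log(eb)$. These are within constant factors of $n\epsilon/d$ and $\log(e/\epsilon)$. It therefore suffices to show that

$$
\mathbb E\max_jW_j\ge c\Big[\sqrt{\nu\Lambda}+\frac\Lambda{\log(e+\Lambda/\nu)}\Big].\tag{9}
$$

Let $B(N)$ be the expected maximum with $N$ points. The function $B$ is subadditive, and it is nondecreasing by Jensen's inequality. For $N\sim\mathrm{Poisson}(n)$, this gives $\mathbb EB(N)\le\mathbb E\lceil N/n\rceil B(n)\le2B(n)$. We may thus take the $W_j$ to be independent, each a difference of two independent $\mathrm{Poisson}(\nu)$ variables.

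Condition on the absolute values of the $W_j$. Select the one of largest absolute value if it is positive, and a fixed other one otherwise. The signs are independent and symmetric, so $\mathbb E\max_jW_j\ge\frac12\mathbb E\max_j|W_j|$. It remains to find $\tau$, at least a constant times the bracket in (9), with $\mathbb P(|W_1|\ge\tau)\ge c/b$.

Suppose that $\nu\le\Lambda/4$. The second term in (9) then dominates, up to a constant. Let $r=\lfloor\Lambda/(2\log(e+\Lambda/\nu))\rfloor$. If $r\ge1$, then

$$
\mathbb P(W_1=r)\ge e^{-2\nu}\frac{\nu^r}{r!}\ge e^{-\Lambda/2}\Big(\frac\nu\Lambda\Big)^r\ge e^{-\Lambda}=\frac1{eb}.
$$

If $r=0$, then $\mathbb P(|W_1|\ge1)\ge(1-e^{-2\nu})/2\ge1/(4b)$, since $2\nu\ge1/b$. In both cases $\tau=\max(1,r)$ works.

Suppose that $\nu>\Lambda/4$. The first term then dominates, up to a constant. By the Paley–Zygmund inequality, the first cell receives $M\ge\nu$ points with probability at least $1/12$. Montgomery-Smith (1990) gives a universal $c_0>0$ such that, for all $M\ge1$ and $s>0$,

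$$
\mathbb P\Big(\sum_{i\le M}\sigma_i\ge c_0\min\{M,s\sqrt M\}\Big)\ge c_0e^{-s^2/c_0}.
$$

Taking $s^2=c_0\Lambda$ shows that $\tau=c\sqrt{\nu\Lambda}$ works. ∎

*Proof of Theorem 3(b).* We give one construction for each of the two terms. The better construction attains a constant fraction of their sum.

In both, each label is uniform and independent of its input and of the past. Every hypothesis thus has error $1/2$ under every $D_t$, and all labeled discrepancies vanish. With $\sigma_i=2y_i-1$, we have $\frac12-\ell_h(z_i)=\sigma_i(h(x_i)-\frac12)$. The quantity to bound is therefore $\mathbb E\sup_h\sum_iq_i\sigma_ih(x_i)$.

*First term.* Let all inputs be i.i.d. uniform on $[d]$, and let $H$ contain all labelings of $[d]$. The quantity equals $\frac d2\mathbb E|W|$, where $W=\sum_iq_i\sigma_i1_{x_i=1}$. We have $\mathbb EW^2=\|q\|_2^2/d$. Since $m_t\ge d$, we also have $\|q\|_\infty^2\le\|q\|_2^2/d$, and so $\mathbb EW^4\le4(\mathbb EW^2)^2$. Hölder's inequality gives $\mathbb E|W|\ge\frac12(\mathbb EW^2)^{1/2}$. The quantity is thus at least $\|q\|_2\sqrt d/4$.

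*Second term.* Assume $T\ge1$. Put $b_t=\lceil2/\epsilon_t\rceil$ for $t\le T$, and $b_{T+1}=\max_{t\le T}b_t$. Take $d$ disjoint rooted trees of depth $T+1$, in which each node of depth $t-1$ has $b_t$ children. The inputs are the nodes. A hypothesis selects one root-to-leaf path in each tree and labels exactly those nodes 1. No two nodes of the same tree are shattered, so the VC dimension is at most $d$.

The environment keeps a current node in each tree, initially the root. In segment $t$, the input is uniform over the $db_t$ children of the current nodes. After the segment, each current node moves to its child with the largest sum of signs $\sigma_i$.

Two hypotheses disagree on at most two of these children per tree. Their disagreement probabilities under $D_t$ and under $D_{T+1}$ therefore both lie in $[0,\epsilon_t]$. Hence $\mathrm{Dis}_2(D_t,D_{T+1})\le\epsilon_t$.

Evaluate the sum at the hypothesis that follows the environment's paths. By Lemma 3, segment $t\le T$ contributes at least $c\,\bar q_t\psi(\epsilon_t,d/m_t)$ in expectation. The expected contribution of the last segment is nonnegative. ∎

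## D Proof of Theorem 4

*The class.* Choose a prime $Q\ge\max(7,4/\gamma)$, and let $Q_t=Q^{d^{T+1-t}}$. We build a tree with levels $1,\dots,T+1$. Each node $v$ of level $t$ carries a set $\Theta_v$ identified with $\mathbb F_{Q_t}^d$. The root carries $\Theta=\mathbb F_{Q_1}^d$. For $t\le T$, the children of $v$ carry the affine lines of $\Theta_v$. Each line has $Q_t=Q_{t+1}^d$ elements, and we identify it arbitrarily with $\mathbb F_{Q_{t+1}}^d$.

The inputs are a null point and the pairs $(v,A)$, where $A\subseteq\Theta$ is an affine hyperplane of $\Theta_v$. For $\theta\in\Theta$, let $h_\theta(v,A)=1_{\theta\in A}$, and let $h_\theta$ vanish at the null point.

*Its dimension.* Let $(v,A)$ and $(v',A')$ belong to a shattered set of at least three inputs. Then $|A\cap A'|\ge2$, and neither set contains the other.

If $v$ is a strict ancestor of $v'$, then $A'$ lies in a line of $\Theta_v$. The hyperplane $A$ contains two points of this line, hence the whole line, a contradiction. If the nodes are incomparable, then $A$ and $A'$ lie in distinct lines of their last common ancestor. They share at most one point, again a contradiction.

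All the inputs therefore belong to one node. The successive intersections of their hyperplanes are nonempty and strictly decreasing, so there are at most $d$ of them. Since $d\ge2$, the VC dimension is at most $d$.

*The process.* Put $\rho=\frac d{en}(2T+2)^{-1/d}$ and fix $\theta\in\Theta$. The environment keeps a node $v_t$ with $\theta\in\Theta_{v_t}$, starting at the root. A draw from $D_t$ is:

- with probability $\rho$, a uniform hyperplane of $\Theta_{v_t}$ through $\theta$, labeled 1;
- with probability $\rho$, a uniform hyperplane of $\Theta_{v_t}$, labeled 0;
- otherwise, the null point, labeled 0.

Let $W_t$ be the intersection of $\Theta_{v_t}$ with the hyperplanes labeled 1 in $S_t$. For $t\le T$, a fixed rule selects a nonzero direction of $W_t$, or of $\Theta_{v_t}$ if $W_t$ is a point. The node $v_{t+1}$ is the line through $\theta$ in that direction.

Under every $D_t$, the label is 1 with probability $\rho$. The hypothesis $h_\theta$ equals the label except with probability at most $\rho/Q$. Any other hypothesis equals 0 except with probability at most $2\rho/Q\le1/Q$. Each error and each disagreement probability is thus within $2/Q$ of a value that does not depend on $t$. All discrepancies are at most $4/Q\le\gamma$.

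*The learner's uncertainty.* Draw $\theta$ uniformly, and reveal the nodes $v_t$ along with the samples. Let $E$ be the event that every segment contains at most $d-1$ positive examples. Then

$$
\mathbb P(E^c)\le(T+1)\binom nd\rho^d\le(T+1)\Big(\frac{en\rho}d\Big)^d=\frac12 .
$$

On $E$, every $W_t$ has dimension at least one.

Suppose that the posterior of $\theta$ before segment $t$ is uniform on $\Theta_{v_t}$. The likelihood of $S_t$ is proportional to $1_{\theta\in W_t}$, so the posterior becomes uniform on $W_t$. On $E$, the lines in the selected direction partition $W_t$. Revealing $v_{t+1}$ therefore makes the posterior uniform on $\Theta_{v_{t+1}}$. By induction, on $E$ the final posterior is uniform on $W_{T+1}$.

*The error.* A uniform hyperplane of $\mathbb F_Q^d$ can be written $\{\vartheta:\langle a,\vartheta\rangle=s\}$, with $a$ uniform among nonzero vectors and $s$ uniform and independent of $a$. For a uniform hyperplane through $\theta$, we have $s=\langle a,\theta\rangle$ instead.

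Under the posterior, $\langle a,\theta\rangle$ is uniform unless $a$ is orthogonal to a fixed nonzero direction of $W_{T+1}$. That exception has probability at most $1/Q$. On $E$, the posterior laws of a positive and of a negative test hyperplane are therefore within total variation distance $1/Q$. Every predictor then has posterior expected error at least $\rho(1-1/Q)$.

The error of $h_\theta$ is $\rho/Q$. Averaged over $\theta$, the expected excess error is thus at least

$$
\frac\rho2\Big(1-\frac1Q\Big)-\frac\rho Q\ge\frac\rho4\ge\frac d{11n}(2T+2)^{-1/d}.
$$

Some fixed $\theta$ attains this bound. ∎
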